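# Landscape Analysis of the Entropic Penalty in Concave Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global minimizers of entropically penalized concave quadratic programs (QPs) are known to approximate unpenalized solutions exponentially well. Algorithms, however, return local minimizers. We ask whether the penalty can create or destroy these, and how small the regularization must be before it stops doing so. For every concave QP in standard form, with no nondegeneracy assumption, we determine all critical points of the penalized problem at small regularization, together with their Morse indices. In particular, spurious local minimizers eventually disappear, which is false for indefinite QPs. The worst-case threshold is doubly exponentially small for general polytopes and exponentially small under totally unimodular constraints. For the $N\times N$ softassign problem with integer data and curvature between $1$ and $W$, it is $\Theta(1/(N\log(NW)))$, and we find the leading constant when $\log W\gg\log N$. The results apply to discrete Gromov–Wasserstein alignment.

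## 1. Introduction

The softassign method for quadratic assignment [GR95, RYM99] and the standard solvers for Gromov–Wasserstein (GW) alignment [PCS16] add an entropic penalty to a quadratic objective and then run a local method. In many instances the objective is concave, and the problem reads

$$
\min_{x\in\mathcal K}f_\varepsilon(x),\qquad f_\varepsilon(x):=-\tfrac12x^\intercal \mathrm Mx+c^\intercal x-\varepsilon\mathsf H(x).\tag{$\mathrm{QP}_\varepsilon$}
$$

Here $\mathcal K=\{x\in\mathbb R^n:\mathrm Ax=b,\ x\ge0\}$, $\mathsf H(x)=-\sum_ix_i\log x_i$, and $\mathrm M=\mathrm B^\intercal\mathrm B$ with $\mathrm B\in\mathbb R^{r\times n}$. Karumanchi, Rioux, and Goldfeld [KRG25] proved that its global minimizers approach those of $(\mathrm{QP}_0)$ exponentially fast. Their main tool is the equivalent objective

$$
g_\varepsilon(u):=\tfrac12\|u\|^2+\min_{x\in\mathcal K}\left\{(c-\mathrm B^\intercal u)^\intercal x-\varepsilon\mathsf H(x)\right\},\qquad u\in\mathbb R^r .
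$$

Less is known about local solutions. Proposition 3 in [KRG25] places each critical point of $g_\varepsilon$ near a local minimizer of the piecewise quadratic $g_0$ or near a boundary between its pieces, and leaves the second case unresolved. Example 1 of that work shows local minimizers converging to a point that is not a local minimizer. This motivates an algorithm there which rounds a candidate by solving a linear program (LP) and then tests the result.

### 1.1. Contributions

We study when this rounding gives a bijection between the local minimizers with and without regularization. A value of $\varepsilon$ for which it does is called *faithful*; see Section 2.3. Our only standing hypothesis is the following.

**Assumption 1.** $\mathcal K$ is bounded and contains a point with positive entries.

For nonempty $\mathcal K$, the second condition is met by deleting the coordinates that vanish identically.

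**Theorem 1** (Faithfulness of the penalty; informal). *For every concave QP, all sufficiently small $\varepsilon$ are faithful. For rational data of encoding length $\ell$, the worst-case threshold is*

1. *$2^{-2^{\ell^{\Theta(1)}}}$ for general polytopes;*
2. *$2^{-\ell^{\Theta(1)}}$ if $\mathrm A$ is totally unimodular;*
3. *$\Theta\big(1/(N\log(NW))\big)$ for $N\times N$ assignments with integer data and $\mathrm{Id}\preceq\mathrm M\preceq W\,\mathrm{Id}$.*

The first assertion follows from Theorem 2, which also accounts for all saddle points. A critical point of $g_0$ survives regularization exactly when $0$ lies in the relative interior of its subdifferential. It then produces one nondegenerate critical point of $g_\varepsilon$. No genericity is assumed, which matters because integer instances have ties.

Item (3) is proved in Section 4 by a different method. An electrical network argument shows that every local minimizer is near a permutation once $\varepsilon\le1/(12N)$, whatever the values of $c$ and $W$. The second-order condition then forces this permutation to be locally optimal. Section 5 gives the examples behind items (1) and (2) and a counterexample for indefinite QPs. Section 6 treats GW alignment.

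### 1.2. Literature review

Exponential convergence of the entropic penalty for LPs is due to [CSM94], and [Wee18] made it quantitative. We borrow the argument of the latter in Lemma 2(a). For linear assignment, [KY94] bounded the temperature at which rounding becomes exact. These regularized problems are strictly convex, so additional minimizers cannot occur. On the cube, the relation between high-gain and discrete equilibria of neural networks was studied in [Hop84, Vid93].

The function $g_0$ is a power distance function, whose Morse theory is developed in [vMS05]. For the ordinary distance to an arbitrary finite set, [Arn24] identifies the critical points that are topologically nontrivial. Our relative interior condition is the analogue of that criterion. The closest smoothing result is in [GNS07], which matches the equilibria of steep point-charge potentials with certain Voronoi cells for generic configurations. Theorem 2 concerns a different smoothing, covers degenerate data, and is effective.

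For entropic GW, the algorithms in [RGK24, HFV26, RMPG26, MRP26] come with stationarity guarantees at fixed $\varepsilon$. The question here is what such stationary points represent in the unregularized problem.

## 2. Notation and Preliminaries

### 2.1. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{ri}$ for the relative interior, and $x_I$ for the restriction of $x$ to $I\subset[n]$. Logarithms of vectors are taken entrywise. The support of a face of $\mathcal K$ is the union of the supports of its points. Set $R_{\mathsf H}:=\max_{\mathcal K}\mathsf H-\min_{\mathcal K}\mathsf H$.

For rational data, $\ell$ is the encoding length of $(\mathrm A,b,c,\mathrm B)$. If $\mathrm M$ is positive semidefinite only on $\ker\mathrm A$, it can be made so everywhere without changing $f_0$ on $\mathcal K$, up to a constant. A rational $\mathrm M\succeq0$ has a rational factor $\mathrm B$ of polynomial encoding length, by the $LDL^\intercal$ factorization and the four-square theorem.

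### 2.2. Critical Points with Regularization

A positive $x\in\mathcal K$ is a *critical point* of $f_\varepsilon$ if

$$
z^\intercal(c-\mathrm Mx)+\varepsilon z^\intercal(\log x+\mathbf 1)=0\quad\text{for all }z\in\ker\mathrm A.\tag{1}
$$

It is *stable* if, in addition,

$$
z^\intercal\mathrm Mz\le\varepsilon\sum_i z_i^2/x_i\quad\text{for all }z\in\ker\mathrm A.\tag{2}
$$

Local minimizers are positive, because $t\log t$ has slope $-\infty$ at $0$. They are therefore stable.

Let $x_\varepsilon(u)$ be the minimizer in the definition of $g_\varepsilon(u)$. It is positive and satisfies (1) with $\mathrm B^\intercal u$ in place of $\mathrm Mx$. By the implicit function theorem it is analytic in $u$, and

$$
\nabla g_\varepsilon(u)=u-\mathrm Bx_\varepsilon(u),\qquad a^\intercal\nabla^2g_\varepsilon(u)a=\|a\|^2-\varepsilon^{-1}Q_{x_\varepsilon(u)}(\mathrm B^\intercal a),\tag{3}
$$

where

$$
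Q_x(p):=\max_{z\in\ker\mathrm A}\Big\{2p^\intercal z-\sum_iz_i^2/x_i\Big\}=\min_y\sum_ix_i(p-\mathrm A^\intercal y)_i^2.\tag{4}
$$

The maps $x\mapsto\mathrm Bx$ and $u\mapsto x_\varepsilon(u)$ are inverse bijections between the critical points of $f_\varepsilon$ and $g_\varepsilon$. They preserve the index and nullity of the Hessian. Indeed, if $\ker\mathrm A$ carries the inner product $\varepsilon\sum_iz_iz_i'/x_i$, the two Hessians are $\mathrm{Id}-\mathrm B^*\mathrm B$ and $\mathrm{Id}-\mathrm B\mathrm B^*$.

### 2.3. Critical Points without Regularization

Define

$$
\mathcal F(u):=\operatorname*{argmin}_{x\in\mathcal K}\,(c-\mathrm B^\intercal u)^\intercal x,\qquad L(u):=\mathrm B\operatorname{span}\big(\mathcal F(u)-\mathcal F(u)\big).
$$

The Clarke subdifferential of $g_0$ at $u$ is $u-\mathrm B\mathcal F(u)$ [KRG25, Remark 1]. Thus $\bar u$ is critical for $g_0$ if $\bar u\in\mathrm B\mathcal F(\bar u)$. We call $\bar u$ *essential* if $\bar u\in\operatorname{ri}\mathrm B\mathcal F(\bar u)$, and we call $\dim L(\bar u)$ its *index*.

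For small $w$,

$$
g_0(u+w)-g_0(u)=\tfrac12\|w\|^2+\min_{x\in\mathcal F(u)}w^\intercal(u-\mathrm Bx).
$$

Hence the local minimizers of $g_0$ are the points with $\mathrm B\mathcal F(\bar u)=\{\bar u\}$, that is, the essential points of index $0$.

The corresponding faces $\mathcal F(\bar u)$ make up the set of local minimizers of $f_0$. To see this, put $u=\mathrm Bx$ and write

$$
f_0(y)-f_0(x)=(c-\mathrm B^\intercal u)^\intercal(y-x)-\tfrac12\|\mathrm By-u\|^2 .
$$

Local minimality of $x$ forces $x\in\mathcal F(u)$ and $\mathrm B\mathcal F(u)=\{u\}$. Conversely, under these conditions the first term is at least a positive multiple of $\operatorname{dist}(y,\mathcal F(u))$, while the second is of the order of its square.

We say that $\varepsilon>0$ is **faithful** if $x\mapsto\mathrm B\mathcal F(\mathrm Bx)$ is single-valued on the stable points of $f_\varepsilon$ and maps them bijectively onto the local minimizers of $g_0$. This map is the rounding step of Algorithm 1 in [KRG25].

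## 3. Critical Points of Regularized Concave Quadratic Programs

We begin with a description of all critical points at small regularization.

**Theorem 2** (Morse correspondence). *There exist $C,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, there is a bijection $\bar u\mapsto u_\varepsilon$ from the essential points of $g_0$ onto the critical points of $g_\varepsilon$. Each $u_\varepsilon$ is nondegenerate, has Morse index $\dim L(\bar u)$, and satisfies*

$$
\|u_\varepsilon-\bar u\|\le C\varepsilon,\qquad\operatorname{dist}\big(x_\varepsilon(u_\varepsilon),\mathcal F(\bar u)\big)\le e^{-1/(C\varepsilon)},\qquad\mathcal F(u_\varepsilon)\subset\mathcal F(\bar u).
$$

*In particular, $\varepsilon$ is faithful, and every local minimizer of $f_\varepsilon$ is within $e^{-1/(C\varepsilon)}$ of a local minimizer of $f_0$. For rational data, one can take $C$ and $\log(1/\varepsilon_0)$ at most $2^{\operatorname{poly}(\ell)}$.*

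The proof, given in Section 7.1.1, first confines each critical point to an $O(\varepsilon)$ neighborhood of a critical point $\bar u$ of $g_0$. On this neighborhood the entropy keeps $x_\varepsilon(u)$ away from the relative boundary of $\mathcal F(\bar u)$. This excludes inessential points and makes $g_\varepsilon$ concave along $L(\bar u)$.

**Remark 1** (Comparison with Example 1 in [KRG25]). That example has feasible set $[1,2]$, which is not in standard form, and the slacks of its two constraints carry no entropy. Its spurious limit $\bar u=1$ is an endpoint of $\mathrm B\mathcal F(1)=[1,2]$, so it is inessential. By Theorem 2, it disappears once the slacks are penalized. The phenomenon cannot occur in concave softassign or GW problems.

The threshold for minimizers improves by one exponential under the constraints that arise in transport.

**Proposition 1** (Totally unimodular constraints). *If the data are rational and $\mathrm A$ is totally unimodular, then every $0<\varepsilon\le2^{-\operatorname{poly}(\ell)}$ is faithful.*

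Faithfulness also determines the outcome of the usual iteration, in which each step solves one entropic LP.

**Corollary 1** (Random initialization). *Let $\varepsilon$ be faithful and $u_{k+1}=\mathrm Bx_\varepsilon(u_k)$. For Lebesgue almost every $u_0\in\mathbb R^r$, the iterates converge to a point $u_\infty$ such that every element of $\mathcal F(u_\infty)$ is a local minimizer of $(\mathrm{QP}_0)$.*

## 4. A Sharp Threshold for the Softassign Problem

In this section $\mathcal K$ is the set of $N\times N$ bistochastic matrices, with $N\ge2$. A *cycle* is an element of $\ker\mathrm A$ with entries in $\{0,\pm1\}$ whose support is a single cycle of the complete bipartite graph. The edge directions at a permutation matrix $v$ are the cycles $z$ for which $v+z$ is a permutation matrix. We call $(c-\mathrm Mv)^\intercal z$ the *slope* of such an edge.

The first step shows that stability alone forces $x$ to be close to a permutation.

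**Proposition 2** (Concentration near permutations). *Let $\rho>0$, and suppose that one of the following holds:*

1. *$z^\intercal\mathrm Mz\ge\rho\|z\|^2$ for all $z\in\ker\mathrm A$, and $\varepsilon\le\rho/(12N)$;*
2. *$z^\intercal\mathrm Mz\ge\rho\|z\|^2$ for all cycles $z$, and $\varepsilon\le\rho/(3N^2)$.*

*Then every stable point $x$ satisfies $x\ge\frac23v$ entrywise for some permutation matrix $v$. In the first case, $\|x-v\|_1\le4N\varepsilon/\rho$.*

The first condition is optimal up to the factor $12$. For $\mathrm M=\rho\,\mathrm{Id}$ and $c=0$, the uniform matrix is stable whenever $\varepsilon\ge\rho/N$. The second condition allows $\mathrm M$ to have low rank. Under either one, the local minimizers of $f_0$ are the permutations at which all slopes are positive.

**Theorem 3** (Softassign threshold). *Assume one of the conditions of Proposition 2. Suppose that $z^\intercal\mathrm Mz\le W\|z\|^2$ on $\ker\mathrm A$ and that every positive slope is at least $\delta>0$. If*

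$$
300N^3W\exp\left(-\frac{\delta}{N\varepsilon}\right)\le\varepsilon,\tag{5}
$$

*then $\varepsilon$ is faithful. The stable point $x$ corresponding to a locally optimal permutation $v$ is a strict local minimizer of $f_\varepsilon$, and*

$$
\|x-v\|_1\le4N^3\exp\left(-\frac{\delta}{N\varepsilon}\right).
$$

Nothing is assumed about zero or negative slopes. The difficulty is that, for large $W$, a tiny displacement along one edge can reverse the slope of another. In Section 7.2.2 we apply (2) to the part of $x-v$ along which slopes have decreased substantially. This shows that $\mathrm B(x-v)$ is exponentially small before $v$ is known to be locally optimal.

For integers $N,W\ge2$, consider all integer $(\mathrm M,c)$ with $\|z\|^2\le z^\intercal\mathrm Mz\le W\|z\|^2$ on $\ker\mathrm A$. Let $\varepsilon^\star(N,W)$ be the largest number such that every smaller $\varepsilon>0$ is faithful for all these instances.

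**Corollary 2** (Sharpness). *We have*

$$
\log(NW)\le\frac1{N\varepsilon^\star(N,W)}\le\log(N^4W)+\log\log(NW)+9 .
$$

*In particular, $\varepsilon^\star(N,W)\sim1/(N\log W)$ as $\log W/\log N\to\infty$.*

The left inequality follows from the next example.

**Example 1** (A minimizer is destroyed). Let $v$ be the identity matrix, $\mathrm M=W\,\mathrm{Id}$, and $c=\mathrm Mv+s$. Here $s$ vanishes on the diagonal and at the entries $(i,i+1)$ with $i<N$, and equals $1$ elsewhere. All slopes at $v$ are at least $1$, so $v$ is locally optimal. The edge $z$ given by $1\to2\to\dots\to N\to1$ has slope $1$.

Suppose that $x$ is critical and $v\in\mathcal F(\mathrm Bx)$. Put $y_i=x_{i,i+1}$, with indices modulo $N$. Then

$$
0\le z^\intercal(c-\mathrm Mx)=1-W\sum_i(y_i+1-x_{ii}),
$$

so $x_{ii}\ge\frac12$ for all $i$. Since $1-x_{ii}\ge y_i$, equation (1) gives

$$
1=\sum_i\Big[W(y_i+1-x_{ii})+\varepsilon\log\frac{x_{ii}}{y_i}\Big]\ge\sum_i\big[2Wy_i-\varepsilon\log(2y_i)\big]\ge N\varepsilon\Big(1+\log\frac W\varepsilon\Big).
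$$

This is false for $\varepsilon=1/(N\log(NW))$, so that value is not faithful.

Spurious minimizers occur at almost the same regularization.

**Example 2** (A minimizer is created). Fix $N\ge4$ and let $m=N-2$. For a large integer $t$, put

$$
\varepsilon=\frac1{mt},\qquad\lambda=e^{-t},\qquad\alpha=\lfloor(4t\lambda)^{-1/2}\rfloor,\qquad\beta=100t\alpha .
$$

Let $\mathrm M=\mathrm{Id}+yy^\intercal$ with $y=\alpha e_{12}-\beta e_{N-1,N}$. For $W=1+\alpha^2+\beta^2$, we have $\varepsilon\sim1/((N-2)\log W)$ as $t\to\infty$.

At the identity $v$, let $z_1$ be the edge given by $1\to\dots\to m\to1$, and let $z_2$ exchange $N-1$ and $N$. Take $c=\mathrm Mv+s$. On the supports of $z_1$ and $z_2$, let $s$ vanish except that $s_{12}=1$ and $s_{N-1,N}=-1$. Elsewhere let $s$ equal an integer $\Gamma$. The slope of $z_2$ is $-1$, so $v$ is not even stationary for $f_0$.

On the face $\{v+a_1z_1+a_2z_2\}$,

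$$
\begin{aligned}
\partial_1f_\varepsilon&=1-2ma_1-\alpha(\alpha a_1-\beta a_2)+\tfrac1t\log\tfrac{a_1}{1-a_1},\\
\partial_2f_\varepsilon&=-1-4a_2+\beta(\alpha a_1-\beta a_2)+\tfrac2{mt}\log\tfrac{a_2}{1-a_2}.
\end{aligned}
$$

Consider the rectangle $\lambda/2\le a_1\le2\lambda$, $0\le a_2\le\lambda/(400t)$, on which $\alpha\lambda/4\le\alpha a_1-\beta a_2\le2\alpha\lambda$. As $t\alpha^2\lambda\to\frac14$, we obtain:

- $t\,\partial_1f_\varepsilon\le-\log2+o(1)$ on the left side;
- $t\,\partial_1f_\varepsilon\ge\log2-\frac12-o(1)$ on the right side;
- $\partial_2f_\varepsilon\ge\frac{25}4-2-o(1)$ on the top side.

Hence no minimizer over the rectangle lies on these sides.

Now minimize $f_\varepsilon$ over $\mathcal K$ subject to the same bounds on $x_{12}$ and $x_{N-1,N}$. As $\Gamma\to\infty$, the minimizers accumulate at minimizers over the rectangle, so the three added constraints become inactive. Thus, for large $\Gamma$, $f_\varepsilon$ has a local minimizer within $O(Ne^{-t})$ of $v$.

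## 5. Spurious Minimizers Beyond Assignments

### 5.1. The Totally Unimodular Case

Consider transport restricted to the edges of a cycle of length $2N$, with marginals in $\{1,3\}$ chosen so that $\mathcal K$ is the segment

$$
x_{ii}=1-a\ \ (i\le N),\qquad x_{i,i+1}=2+a\ \ (i<N),\qquad x_{N1}=a,\qquad a\in[0,1].
$$

Let $\mathrm M=\mathrm{Id}$ and let $c$ be the endpoint with $a=0$. Then $f_0=-Na^2$ up to a constant, and its only local minimizer is $a=1$. On the other hand,

$$
f_\varepsilon'(a)=-2Na+\varepsilon\big[\log a+(N-1)\log(2+a)-N\log(1-a)\big].
$$

For $\varepsilon=12N2^{-N}$ and large $N$, this is positive at $a=2^{2-N}$ and negative at $a=\frac12$. It tends to $-\infty$ at $0$ and to $+\infty$ at $1$. Hence $f_\varepsilon$ has at least two local minimizers, and this exponentially small $\varepsilon$ is not faithful.

### 5.2. The General Concave Case

For a large integer $k$, let $\mathcal K=\{(a,2+ka,1-ka):0\le a\le1/k\}$ and $f_0=-a^2/2$. The encoding length is $O(\log k)$, and

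$$
f_\varepsilon'(a)=-a+\varepsilon\Big[1+\log a+k\log\frac{2+ka}{1-ka}\Big].
$$

For $\varepsilon=2^{-k}$, this is positive at $a=2^{-k}$ and negative at $a=1/(2k)$. Again $f_\varepsilon$ has at least two local minimizers while $f_0$ has one. The double exponential in Theorem 2 is therefore necessary, even with three variables.

### 5.3. The Indefinite Case

Let $f_0=\frac12x_1^2+3x_1x_2-\frac12x_2^2$ on the probability simplex in $\mathbb R^3$. The vertex $(0,0,1)$ is not a local minimizer. Eliminating $x_3$ gives

$$
\partial_1f_\varepsilon=x_1+3x_2+\varepsilon\log(x_1/x_3),\qquad\partial_2f_\varepsilon=3x_1-x_2+\varepsilon\log(x_2/x_3).
$$

Put $\Lambda=\log(1/\varepsilon)$ and consider the rectangle $[\varepsilon\Lambda/2,\varepsilon\Lambda]\times[0,\varepsilon]$. For small $\varepsilon$, $\partial_1f_\varepsilon$ is negative on its left side and positive on its right side, while $\partial_2f_\varepsilon\ge\varepsilon(\Lambda/2-1)>0$ on its top side. The rectangle thus contains a local minimizer for every small $\varepsilon$, and these minimizers converge to $(0,0,1)$.

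## 6. Local Minimizers in Gromov–Wasserstein Alignment

Let $\mathrm K_0,\mathrm K_1$ be symmetric similarity matrices on two finite probability spaces. The entropic GW problem minimizes

$$
\sum_{i,j,i',j'}\big|(\mathrm K_0)_{ii'}-(\mathrm K_1)_{jj'}\big|^2\pi_{ij}\pi_{i'j'}-\varepsilon\mathsf H(\pi)
$$

over couplings $\pi$. Up to a constant, this is $(\mathrm{QP}_\varepsilon)$ with $\mathrm M=4\mathrm K_0\otimes\mathrm K_1$ and $\ker\mathrm A=\mathbf 1^\perp\otimes\mathbf 1^\perp$. It is concave if the two quadratic forms are semidefinite of the same sign on $\mathbf 1^\perp$. In that case Theorem 2 and Corollary 1 apply for arbitrary marginals, as does Proposition 1 for rational data. Uniform marginals give a much larger threshold.

**Corollary 3.** *Let both marginals be uniform on $N$ points, and let $\mathrm K_0,\mathrm K_1$ have integer entries. Suppose their quadratic forms on $\mathbf 1^\perp$ are definite of the same sign, with eigenvalues of modulus in $[a_0,b_0]$ and $[a_1,b_1]$, respectively. Then $\varepsilon$ is faithful whenever*

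$$
\varepsilon\le\frac{a_0a_1}{3N^2}\qquad\text{and}\qquad1200N^2b_0b_1\exp\left(-\frac4{N^2\varepsilon}\right)\le\varepsilon .
$$

To see this, substitute $\pi=x/N$ and multiply the objective by $N^2$. Theorem 3 then applies with regularization $N\varepsilon$, $\rho=4a_0a_1$, $W=4b_0b_1$, and $\delta=4$.

**Remark 2** (Euclidean GW). For squared distances on point clouds $(p_i)$ and $(q_j)$, we have $z^\intercal\mathrm Mz=16\|\sum_{i,j}z_{ij}p_iq_j^\intercal\|_{\mathrm F}^2$ on $\ker\mathrm A$. Although this form has low rank, for generic clouds it is positive on every cycle. For integer clouds with this property, the second condition of Proposition 2 can be used with $\rho=8/N$. With uniform marginals, Theorem 3 then gives a threshold that is inverse polynomial in the encoding length.

## 7. Proofs of Main Results

### 7.1. Proofs for Section 3

The letters $C,C_0,C_1,\dots$ denote constants at least $1$ that depend only on the data. For rational data they are at most $2^{\operatorname{poly}(\ell)}$. The value of $C$ may change between occurrences. We say that $\varepsilon$ is *small* if $\varepsilon\le1/C$, and *very small* if $\varepsilon\le e^{-C}$, for a suitable such $C$.

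We use Hoffman's bound [Hof52] in the following form. If a point violates each constraint of a linear system by at most $t\le1/C$, then the system has a solution within distance $Ct$ of that point. The restriction on $t$ serves only to ensure feasibility, since an infeasible system has a positive least violation.

Only finitely many systems occur below. For rational data they have polynomial encoding length, and the stated size of the constants follows from Cramer's rule [Sch86, Chapters 3 and 10]. For the same reason, a nonempty polytope defined by such a system has a relative interior point whose nonzero entries have modulus at least $1/C$.

#### 7.1.1. Proof of Theorem 2

We rely on three lemmas, proved in Appendix A.

**Lemma 1.** *The critical points of $g_0$ are finite in number, and have polynomial encoding length for rational data. For small $\varepsilon$, each critical point of $g_\varepsilon$ is within $C\sqrt\varepsilon$ of one of them.*

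Fix a critical point $\bar u$ of $g_0$. Write $\mathcal F=\mathcal F(\bar u)$, $L=L(\bar u)$, and $s=c-\mathrm B^\intercal\bar u$, and let $S$ be the support of $\mathcal F$.

**Lemma 2.** *There is $C_1$ such that the following hold for small $\varepsilon$, whenever $\|u-\bar u\|\le1/C_1$. Here $x=x_\varepsilon(u)$ and $\eta=e^{-1/(C_1\varepsilon)}$.*

- *(a) $\operatorname{dist}(x,\mathcal F)\le\eta$ and $\mathcal F(u)\subset\mathcal F$.*
- *(b) $x_i\ge\exp\big(-C(1+\|u-\bar u\|/\varepsilon)\big)$ for $i\in S$.*
- *(c) $\nabla^2g_\varepsilon(u)$ is positive definite on $L^\perp$, and $Q_x(\mathrm B^\intercal a)\ge C^{-1}\|a\|^2\min_{i\in S}x_i$ for $a\in L$.*

**Lemma 3.** *For small $\varepsilon$, the distance $C\sqrt\varepsilon$ in Lemma 1 can be replaced by $C_2\varepsilon$.*

Let $R\ge C_2$ be a constant to be fixed below, and define

$$
\mathcal D=\{\bar u+w+w':w\in L,\ w'\in L^\perp,\ \|w\|,\|w'\|\le R\varepsilon\}.
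$$

For small $\varepsilon$, the sets $\mathcal D$ belonging to different $\bar u$ are disjoint. By Lemma 3, together they contain all critical points of $g_\varepsilon$. From now on, let $\varepsilon$ be very small.

*Uniqueness and index.* By Lemma 2(b), $x_\varepsilon(u)_i\ge e^{-C}$ for $u\in\mathcal D$ and $i\in S$. By (3) and Lemma 2(c), the Hessian on $\mathcal D$ is negative definite on $L$ and positive definite on $L^\perp$. A symmetric matrix with these two properties is nonsingular and has index $\dim L$. Both properties pass to the average of the Hessian along a segment, so $\nabla g_\varepsilon$ is injective on $\mathcal D$.

*Only essential points survive.* Suppose that $u\in\mathcal D$ is critical, and let $x=x_\varepsilon(u)$. Then $\|\mathrm Bx-\bar u\|\le2R\varepsilon$ and $\operatorname{dist}(x,\mathcal F)\le\eta$. Hoffman's bound gives $y\in\mathcal F$ with $\mathrm By=\bar u$ and $\|x-y\|\le C\varepsilon$. As $\varepsilon$ is very small, $y_i>0$ for all $i\in S$. Hence $\bar u\in\mathrm B(\operatorname{ri}\mathcal F)=\operatorname{ri}\mathrm B\mathcal F$.

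*Every essential point survives.* If $\bar u$ is essential, $\mathrm B\mathcal F$ contains a ball in $\bar u+L$ of radius $1/C_3$ about $\bar u$. Fix $R\ge C_3(R_{\mathsf H}+1)$. Let $u=\bar u+w+w'\in\mathcal D$ and $x=x_\varepsilon(u)$. Lemma 2(a) gives $|w'^\intercal(\mathrm Bx-\bar u)|\le C\eta\|w'\|$, so

$$
w'^\intercal\nabla g_\varepsilon(u)>0\quad\text{if }\|w'\|=R\varepsilon.\tag{6}
$$

If $\|w\|=R\varepsilon$, choose $y\in\mathcal F$ with $\mathrm By=\bar u+w/(C_3\|w\|)$. Compare $x$ with $y$ in the definition of $g_\varepsilon(u)$. Since $s^\intercal x\ge s^\intercal y$, we obtain $(w+w')^\intercal(\mathrm Bx-\bar u)\ge R\varepsilon/C_3-\varepsilon R_{\mathsf H}\ge\varepsilon$. Therefore

$$
w^\intercal\nabla g_\varepsilon(u)\le R^2\varepsilon^2-\varepsilon+CR\varepsilon\eta<0\quad\text{if }\|w\|=R\varepsilon.\tag{7}
$$

On $\mathcal D$, the function $g_\varepsilon$ is concave in $w$ and convex in $w'$, so it has a saddle point by the minimax theorem. By (6) and (7), neither norm constraint is active there. The saddle point is thus critical.

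The remaining assertions follow from Lemma 2(a) and Section 2.3. ∎

#### 7.1.2. Proof of Proposition 1

Let $\varepsilon$ be small. If $\bar u$ is a local minimizer of $g_0$, then $L=\{0\}$. By Lemma 2, the Hessian of $g_\varepsilon$ is positive definite on the ball of radius $1/C_1$ about $\bar u$, and $u\mapsto\mathrm Bx_\varepsilon(u)$ maps this ball into itself. The ball therefore contains exactly one critical point. The corresponding point of $\mathcal K$ is stable and is rounded to $\bar u$.

It remains to show that, if $x$ is stable and $\bar u$ is the point supplied by Lemma 1 for $\mathrm Bx$, then $\mathrm B\mathcal F=\{\bar u\}$. Since $\mathrm A$ is totally unimodular, each element of $\ker\mathrm A$ is a positive combination of *circuits* that agree with it in sign. These are $\{0,\pm1\}$ vectors of minimal support in $\ker\mathrm A$.

Put $w=\mathrm Bx-\bar u$ and $Z=\{i:x_i\le\sqrt\varepsilon\}$. By Lemma 2(a), $Z$ contains $[n]\setminus S$. Hoffman's bound gives a point $y$ in the face $\mathcal F'=\{y\in\mathcal K:y_Z=0\}\subset\mathcal F$ with $\mathrm By=\bar u$ and $\|x-y\|\le C\sqrt\varepsilon$.

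By (2), a circuit $z$ supported outside $Z$ has $\|\mathrm Bz\|^2\le n\sqrt\varepsilon$. Nonzero values of $\|\mathrm Bz\|$ are at least $1/C$, so $\mathrm Bz=0$. Hence $\mathrm B\mathcal F'=\{\bar u\}$. If $S'$ is the support of $\mathcal F'$, then (1) gives

$$
z^\intercal(\log x+\mathbf 1)=0\quad\text{for }z\in\ker\mathrm A\text{ supported in }S'.\tag{8}
$$

We claim that $x_i\ge1/C$ on $S'$. Choose $y^\circ\in\mathcal F'$ with $y_i^\circ\ge2/C_4$ on $S'$. If $i\in S'$ and $x_i<1/C_4$, the decomposition of $y^\circ-y$ contains a circuit $z$ with $z_i=1$. Wherever $z_j=-1$, we have $y_j>y_j^\circ$ and hence $x_j\ge1/C_4$. Equation (8) now yields $x_i\ge C^{-n}$, which proves the claim.

Outside $S'$ we have $x_i\le C\sqrt\varepsilon$. Consequently, for small $\varepsilon$,

$$
z^\intercal(\log x+\mathbf 1)\le-1\tag{9}
$$

for each circuit whose restriction to $[n]\setminus S'$ is nonnegative and nonzero. Every circuit in the decomposition of $x-y$ satisfies (8) or (9). Applying (1) to $x-y$ therefore gives $\|w\|^2\le s^\intercal(x-y)\le C\eta$.

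Suppose that $y'\in\mathcal F\setminus\mathcal F'$. The decomposition of $y'-y$ contains a circuit $z$ that is supported in $S$ and satisfies (9). Since $s^\intercal z=0$, equation (1) gives $w^\intercal\mathrm Bz\le-\varepsilon$. This contradicts $\|w\|\le C\sqrt\eta$. Hence $\mathcal F=\mathcal F'$ and $\mathrm B\mathcal F=\{\bar u\}$. ∎

#### 7.1.3. Proof of Corollary 1

Let $T(u)=\mathrm Bx_\varepsilon(u)=u-\nabla g_\varepsilon(u)$. Since $g_\varepsilon-\frac12\|\cdot\|^2$ is concave,

$$
g_\varepsilon(u_k)-g_\varepsilon(u_{k+1})\ge\tfrac12\|u_{k+1}-u_k\|^2=\tfrac12\|\nabla g_\varepsilon(u_k)\|\,\|u_{k+1}-u_k\|.
$$

A bounded sequence satisfying these descent conditions for an analytic function converges [AMA05]. Its limit is a fixed point of $T$.

By (3) and (4), $DT(u)$ is positive semidefinite with range $\mathrm B\ker\mathrm A$. Hence $T$ is a submersion into the affine hull $E$ of $\mathrm B\mathcal K$, and $T|_E$ is a local diffeomorphism. For a local diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than $1$ form a null set [LPP+19]. The preimage of this set under the submersion is also null. Thus $x_\varepsilon(u_\infty)$ is stable for almost every $u_0$.

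Faithfulness gives $\mathrm B\mathcal F(u_\infty)=\{\bar u\}=\mathrm B\mathcal F(\bar u)$ for a local minimizer $\bar u$ of $g_0$. Both faces then consist of the minimizers of $c^\intercal x$ over $\{x\in\mathcal K:\mathrm Bx=\bar u\}$, so they coincide. ∎

### 7.2. Proofs for Section 4

#### 7.2.1. Proof of Proposition 2

Put $\theta=\varepsilon/\rho$. Regard the rows and columns as the $2N$ nodes of a network in which edge $e$ has weight $x_e$. Fix a row $i$ and set $m_j=\min\{x_{ij},1-x_{ij}\}$. The sum $\sum_jm_j$ equals $1$ if no entry of the row exceeds $\frac12$, and equals $2(1-\max_jx_{ij})$ otherwise.

We use the following *cut property*. If a set $U$ of nodes contains column $j$ but not row $i$, then the edges other than $(i,j)$ that leave $U$ have total weight at least $m_j$. Indeed, subtracting the row sums in $U$ from the column sums in $U$ shows that a signed sum of the weights leaving $U$ is an integer.

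*First condition.* By (2) and (4), $Q_x(p)\le\theta\|p\|^2$. Take $p=e_{ij}$ in the second formula of (4). This gives

$$
\min_{h:\,h(i)=0}\Big\{x_{ij}(1-h(j))^2+\sum_{e\ne(i,j)}x_e(\nabla_eh)^2\Big\}\le\theta,\tag{10}
$$

where $h$ is a function on the nodes and $\nabla_eh$ is its increment along $e$. The minimizer $h_j$ is the unique solution of

$$
h_j(i)=0,\qquad\sum_{\omega'}x_{\omega\omega'}\big(h_j(\omega)-h_j(\omega')\big)=x_{ij}\mathbb 1_{\{\omega=j\}}\quad\text{for all nodes }\omega\ne i .
$$

The maximum principle gives $h_j\ge0$. Summing the equations over $j$ shows that $\sum_jh_j=1$ away from row $i$. The sets $\{h_j>\frac12\}$ are therefore disjoint, and their sizes $n_j$ satisfy $\sum_jn_j\le2N-1$.

We bound the energy in (10) from below by level sets, a standard device for electrical networks. View its first term as an edge of weight $x_{ij}$ joining column $j$ to an additional node of potential $1$. For each level in $(\frac12,1)$, the edges crossing it have total weight at least $m_j$. This follows from the cut property if $h_j(j)$ exceeds the level, and from the additional edge otherwise.

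The values of $h_j$ divide $(\frac12,1)$ into at most $n_j+1$ intervals, of lengths $l_k$. The squared increment along an edge is at least the sum of $l_k^2$ over the intervals that it spans. Hence

$$
\theta\ge m_j\sum_kl_k^2\ge\frac{m_j}{4(n_j+1)} .
$$

It follows that $\sum_jm_j\le4\theta(3N-1)<1$. Every row thus has an entry exceeding $\frac12$, and these entries define a permutation matrix $v$.

Write these entries as $1-\tau_i$. Applying (2) to $x-v$ yields

$$
\frac1N\Big(\sum_i\tau_i\Big)^2\le\|x-v\|^2\le\theta\sum_i\frac{\tau_i}{1-\tau_i}\le2\theta\sum_i\tau_i .
$$

Thus $\|x-v\|_1=2\sum_i\tau_i\le4N\theta\le\frac13$, which proves both claims.

*Second condition.* By (2), the edges of weight greater than $\theta$ form a forest. If $(i,j)$ belongs to it, let $U_j$ be the component containing column $j$ after row $i$ is deleted. These sets are disjoint, and $(i,j)$ is the only forest edge leaving $U_j$. Apply the cut property to each $U_j$, and use $m_j\le x_{ij}$ for the remaining columns. Each edge outside the forest is counted at most once for each of its endpoints. Hence $\sum_jm_j\le2N^2\theta\le\frac23$, so $\max_jx_{ij}\ge\frac23$. ∎

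#### 7.2.2. Proof of Theorem 3

Put $t=\delta/(N\varepsilon)$ and $\tau=2N^2e^{-t}$. Since $\varepsilon\le\rho\le W$, condition (5) implies that $\tau<1$ and $\varepsilon<\delta$.

Fix a permutation $v$ and relabel so that it is the identity. For a positive $x\in\mathcal K$, the off-diagonal entries form a circulation on the complete directed graph. Decomposing it into directed cycles gives

$$
x-v=\sum_k\lambda_kz_k,\qquad0<\lambda_k\le1,
$$

with at most $N^2$ edge directions $z_k$ at $v$. Each satisfies $\|z_k\|^2=\|z_k\|_1\le2N$. Since $x_e\ge\lambda_k$ wherever $z_k$ equals $1$, and $x_{ii}\le1$,

$$
z_k^\intercal\log x\ge N\log\lambda_k.\tag{11}
$$

*Stable points lie near locally optimal permutations.* Let $x$ be stable and take $v$ from Proposition 2. Define

$$
D=\|\mathrm B(x-v)\|,\qquad p(z)=z^\intercal\mathrm M(x-v),\qquad\sigma(z)=z^\intercal(c-\mathrm Mv).
$$

Let $z$ be an edge direction at $v$. By (1), the bound $x_{ii}\ge\frac23$, and the Cauchy–Schwarz inequality,

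$$
p(z)=\sigma(z)+\varepsilon z^\intercal\log x,\qquad z^\intercal\log x\le-2\log2<-1,\qquad|p(z)|\le\sqrt{2NW}\,D.\tag{12}
$$

Let $J=\{k:p(z_k)>4N\varepsilon\}$ and $h=\sum_{k\in J}\lambda_kz_k$. Entrywise, $|h|\le|x-v|\le x$. Stability therefore gives

$$
\|\mathrm Bh\|^2\le\varepsilon\sum_eh_e^2/x_e\le\varepsilon\|h\|_1\le2N\varepsilon\sum_{k\in J}\lambda_k\le\tfrac12p(h).
$$

Together with $p(h)^2\le D^2\|\mathrm Bh\|^2$, this shows that $p(h)\le D^2/2$.

Next, suppose that $k\notin J$ and $p(z_k)>0$. By (12), $\sigma(z_k)$ is positive, and hence at least $\delta$. Then (11) gives $N\varepsilon\log\lambda_k\le4N\varepsilon-\delta$, that is, $\lambda_k\le e^{4-t}$. Consequently,

$$
D^2=\sum_k\lambda_kp(z_k)\le\tfrac12D^2+N^2e^{4-t}\sqrt{2NW}\,D .
$$

By (12) and (5), every edge direction $z$ at $v$ satisfies

$$
|p(z)|\le4e^4N^3We^{-t}\le\varepsilon .
$$

The first two parts of (12) now give $\sigma(z)>0$. Thus $v$ is locally optimal, and all its slopes are at least $\delta$. A second use of (11) gives $\lambda_k\le e^{1/N-t}\le2e^{-t}$. Hence $x$ belongs to the convex set

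$$
\mathcal R_v=\Big\{v+\sum_z\lambda_zz:\lambda_z\ge0,\ \sum_z\lambda_z\le\tau\Big\}\subset\mathcal K,
$$

where the sums run over the edge directions at $v$. In particular, $\|x-v\|_1\le2N\tau=4N^3e^{-t}$.

*Each locally optimal permutation occurs once.* Let $v$ be locally optimal and $x\in\mathcal R_v$. For every edge direction $z$ at $v$, we have $|z^\intercal\mathrm M(x-v)|\le2NW\tau\le\varepsilon$. Hence $z^\intercal(c-\mathrm Mx)\ge\delta-\varepsilon>0$, which shows that $\mathcal F(\mathrm Bx)=\{v\}$.

The point $y=x_\varepsilon(\mathrm Bx)$ then satisfies $\varepsilon z^\intercal\log y\le\varepsilon-\delta$ for all such $z$. By (11), it lies in $\mathcal R_v$. Brouwer's theorem, applied to $x\mapsto x_\varepsilon(\mathrm Bx)$, provides a critical point of $f_\varepsilon$ in $\mathcal R_v$.

Finally, let $z\in\ker\mathrm A$ be arbitrary. Its rows sum to zero, so $\|z\|^2\le N\sum_{i\ne j}z_{ij}^2$. At a positive $x\in\mathcal R_v$ the off-diagonal entries are at most $\tau$, whence

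$$
\varepsilon\sum_ez_e^2/x_e\ge\frac{\varepsilon}{N\tau}\|z\|^2\ge150W\|z\|^2 .
$$

The Hessian of $f_\varepsilon$ is thus positive definite on $\ker\mathrm A$ at all such $x$. The critical point in $\mathcal R_v$ is therefore unique and is a strict local minimizer. ∎

#### 7.2.3. Proof of Corollary 2

The left inequality is Example 1. For the right one, apply Theorem 3 with $\rho=\delta=1$. With $t=1/(N\varepsilon)$ and $a=\log(300N^4W)$, its hypotheses read $t\ge12$ and $t-\log t\ge a$. Since $a\ge\log9600$, both hold for $t\ge a+\log(2a)$. As $a\le9\log(NW)$ and $\log5400<9$, the claim follows. ∎

## 8. Concluding Remarks

For concave QPs in standard form, a sufficiently weak entropic penalty preserves every local minimizer and adds none. How weak it must be depends strongly on the constraints. For assignments, the threshold is inverse polynomial even when the coefficients are exponentially large. Two questions remain open.

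**Constants for assignments.** Corollary 2 does not determine the leading constant when $W$ is polynomial in $N$. We also do not know whether $12$ can be replaced by $1$ in Proposition 2, if one asks only for an entry above $\frac12$ in each row.

**Thresholds for saddle points.** Proposition 1 and Theorem 3 concern stable points only. For critical points of positive index, the only threshold proved here is the doubly exponential one of Theorem 2.

## Appendix A. Proofs of Lemmas

### A.1. Proof of Lemma 1

For $I\subset[n]$, consider the following linear system in $(x,\xi,y)$:

$$
\mathrm Ax=b,\qquad\xi=c-\mathrm Mx+\mathrm A^\intercal y,\qquad x,\xi\ge0,\qquad x_I=0,\qquad\xi_{[n]\setminus I}=0.\tag{13}
$$

By LP duality, the critical points of $g_0$ are the values of $\mathrm Bx$ at solutions of these systems. Two solutions with the same $I$ satisfy $\|\mathrm B(x-x')\|^2=-(x-x')^\intercal(\xi-\xi')=0$. This proves finiteness, which is also Lemma 6 in [KRG25], and gives the bound on the encoding length.

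Now let $x$ be a critical point of $f_\varepsilon$. Put $\xi=-\varepsilon(\log x+\mathbf 1)$ and $I=\{i:x_i\le\varepsilon\}$. By (1), the first two equations of (13) hold for some $y$. For small $\varepsilon$, we have $\xi_i\ge0$ on $I$ and $|\xi_i|\le\varepsilon(1+\log(1/\varepsilon))\le\sqrt\varepsilon$ off $I$. Each constraint is thus violated by at most $\sqrt\varepsilon$, and Hoffman's bound applies. ∎

### A.2. Proof of Lemma 2

(a) Let $y'$ be the projection of $y\in\mathcal K$ onto $\mathcal F$. Hoffman's bound gives $s^\intercal(y-y')\ge\|y-y'\|/C$. If $C_1$ is large, the same inequality holds for $c-\mathrm B^\intercal u$, with $2C$ in place of $C$. Hence $\mathcal F(u)\subset\mathcal F$.

Taking $y=x$ and $d=\|x-x'\|$, the optimality of $x$ gives

$$
d\le C\varepsilon\big(\mathsf H(x)-\mathsf H(x')\big)\le C\varepsilon\,d\,\big(1+\log_+(1/d)\big),
$$

by the modulus of continuity of $t\log t$ on a bounded interval. Therefore $d\le\eta$.

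(b) Choose $y^\circ\in\mathcal F$ with $y^\circ_i\ge1/C$ on $S$. Test the optimality condition for $x$ with $y^\circ-x$. Since $s^\intercal(y^\circ-x)\le0$,

$$
\sum_{i\in S}y_i^\circ\log x_i\ge-C\big(1+\|u-\bar u\|/\varepsilon\big).
$$

Each summand is at most $C$, which gives the claim.

(c) The span of $\mathcal F-\mathcal F$ consists of the vectors in $\ker\mathrm A$ supported in $S$. For $a\in L^\perp$, we can therefore write $\mathrm B^\intercal a=\mathrm A^\intercal y+p$ with $p_S=0$ and $\|p\|\le C\|a\|$. By (4) and part (a), $Q_x(\mathrm B^\intercal a)\le C\eta\|a\|^2$. Positive definiteness follows from (3).

For $a\in L\setminus\{0\}$, choose $z\in\ker\mathrm A$ supported in $S$ with $\mathrm Bz=a$ and $\|z\|\le C\|a\|$. Maximizing over multiples of $z$ in (4) gives

$$
Q_x(\mathrm B^\intercal a)\ge\frac{\|a\|^4}{\sum_iz_i^2/x_i}\ge C^{-1}\|a\|^2\min_{i\in S}x_i .\qquad∎
$$

### A.3. Proof of Lemma 3

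Let $u$ be a critical point of $g_\varepsilon$ with $\|u-\bar u\|\le C\sqrt\varepsilon$. Put $x=x_\varepsilon(u)$ and $w=u-\bar u=\mathrm Bx-\bar u$. For $Z\subset[n]$, set $\gamma_Z=\|w\|+\eta+\|x_Z\|_1$. By Lemma 2(a) and Hoffman's bound, there is $C_0$ with the following property. Whenever $\gamma_Z\le1/C_0$, some $y\in\mathcal F$ satisfies

$$
\mathrm By=\bar u,\qquad y_Z=0,\qquad\|x-y\|_1\le C_0\gamma_Z .
$$

Choose a constant $T\ge4C_0$ such that $\mathcal K\subset[0,e^T]^n$ and $ne^{-T}\le1/(2C_0)$. One of the $n+1$ intervals $(T^j,T^{j+1}]$, $1\le j\le n+1$, contains none of the numbers $-\log x_i$. For this $j$, let $Z=\{i:-\log x_i>T^{j+1}\}$. For small $\varepsilon$ we have $\gamma_Z\le1/C_0$, so a point $y$ as above exists.

Outside $Z$, $|\log x_i+1|\le2T^j$. On $Z$, we have $y_i=0$ and $\log x_i+1\le-T^{j+1}/2$. Hence

$$
(x-y)^\intercal(\log x+\mathbf 1)\le2T^jC_0\gamma_Z-\tfrac12T^{j+1}\|x_Z\|_1\le C(\|w\|+\eta).
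$$

The last constant has the required size, since $T^{n+1}\le2^{\operatorname{poly}(\ell)}$ for rational data.

Apply (1) to $x-y$. As $\mathrm B(x-y)=w$ and $s^\intercal(x-y)\le C\eta$,

$$
\|w\|^2=s^\intercal(x-y)+\varepsilon(x-y)^\intercal(\log x+\mathbf 1)\le C\eta+C\varepsilon\|w\| .
$$

Since $\eta\le\varepsilon^2$ for small $\varepsilon$, we conclude that $\|w\|\le C_2\varepsilon$. ∎
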